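# Convex Hull Formulations of Polylogarithmic Size for Folding Relaxations of Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Folding constructions model relaxations of conical surface and trigonometric constraints, made of $n=2^v$ polytopes, with $v$ binary variables and total size $O(\log n)$. They are not ideal, while the standard ideal formulations have size $\Omega(n)$. We prove that the same bounded relaxations, with the same binary variables, have formulations of size $(\log n)^{O(1)}$ that are *ideal in projection*: the linear relaxation projects exactly onto the convex hull in the original and binary variables. For these relaxations and encodings, such a formulation needs size $\Omega(\log n\log\log n)$.

The result extends to uniform interpolants of polynomial curves of degree $d$, with size $(d\log n)^{O(1)}$ in fixed dimension. It also gives every compact real-analytic arc a relaxation with error $O(4^{-v})$ and such a formulation of size $(\log n)^{O(1)}$. All exponents are absolute, but large. The formulations have real coefficients, and one step of the existence proof is probabilistic.

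# Chapter 1. Introduction

## 1.1 Literature Review

### 1.1.1 Compact Relaxations

Ben-Tal and Nemirovski [3] approximate the three-dimensional Lorentz cone by repeated rotations and reflections. Adding one binary variable per reflection turns this into a relaxation of the nonconvex surface of the cone. This approach is used by Dong and Luo [6], by Gomez Abejon [11] and by Tang et al. [16], the last two for optimal power flow.

The thesis [11] also treats the helix, and through it the sine and cosine. Its main result is that these unions of $n$ polytopes can be modeled with $O(\log n)$ variables and constraints.

The price is a weaker linear relaxation. Section 3.4 of [11] identifies the loss of ideality as the drawback of folding. Similarly, Beach, Hildebrand and Huchette [2] show that their logarithmic formulation for the parabola is sharp but not ideal.

### 1.1.2 Ideal and Extended Formulations

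Formulations based on combinatorial disjunctive constraints (CDCs) are ideal and use only $\lceil\log_2 n\rceil$ binary variables. They are available for piecewise linear functions [20], for piecewise linear relaxations [15] and for the annulus [13]. They have a continuous variable for each vertex of the relaxation, so their size is $\Omega(n)$. Their linear relaxations project onto the embedding polytope of Vielma [19], which is the object we study.

Small descriptions are known for some related polytopes. A regular $n$-gon has an extended formulation of size $O(\log n)$ [3, 8]. The cyclic polytope on $n$ equally spaced points in dimension $d$ has one of size $O(\log n)^{\lfloor d/2\rfloor}$ [4]. Neither includes the binary variables. Envelopes of supermodular functions [17] do include them, but only bound a function from one side, under a sign condition on its curvature. On a circle or a helix, the curvature of a linear objective changes sign at points that depend on the objective.

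## 1.2 Contributions

We combine the linear programming bound of a CDC formulation with a size polynomial in that of a folding construction.

1. The conical surface, helix, sine and cosine relaxations of [11], with bounded radius, have formulations of size $(\log n)^{O(1)}$ that are ideal in projection. The polytopes, the error and the binary variables are unchanged (Theorem 4.1).

2. For uniform interpolants of polynomial curves of degree $d$ in fixed dimension, the size is $(d\log n)^{O(1)}$. Consequently, every compact real-analytic arc has a relaxation with $v$ binary variables and error $O(4^{-v})$ that is ideal in projection and has size $v^{O(1)}$. The exponent does not depend on the arc (Theorem 4.2).

3. For the relaxations and encodings in item 1, size $O(\log n)$ is incompatible with being ideal in projection (Theorem 4.3). The convex hull theorem behind items 1 and 2 also fails for polynomials in two variables (Theorem 4.4).

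## 1.3 Outline

Chapter 2 defines the families of polytopes we consider. Chapter 3 proves the general result, Theorem 3.7. Chapter 4 applies it and gives the lower bounds, and Chapter 5 lists what remains open.

# Chapter 2. Preliminaries

## 2.1 Disjunctive Constraints and Their Encodings

Throughout, $v\ge2$ and $n=2^v$. We write $[\mathcal E]$ for the indicator of a condition $\mathcal E$, and $1_X$ for that of a set $X$.

A *word* is an element $b\in\{0,1\}^v$. A *node* of level $|u|=j\le v$ is an element $u\in\{0,1\}^j$. We set
$$t(u)=\sum_{i\le j}u_i2^{-i},\qquad I_u=[t(u),\,t(u)+2^{-j}],$$
and let $\langle u\rangle$ be the set of words with prefix $u$. The *root* is the node of level $0$. Words are ordered by $t$.

**Definition 2.1 (Chain Function).** A *chain function* is a sum of functions of $b$, each depending on at most two consecutive digits. It is a *$j$-chain function* if it uses only the digits after the $j$th. A *chain code* is a bijection $z:\{0,1\}^v\to\{0,1\}^v$ whose coordinates are chain functions.

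The binary code $z_j=b_j$ is a chain code. So is the reflected Gray code $z_j=b_{j-1}\oplus b_j$, for either fixed value of $b_0$. The function $t$ is a chain function.

**Lemma 2.2.** *Every $j$-chain function can be written as $L=\min L+\sum_{i=j+1}^v\psi_i$, where $\psi_i\ge0$ depends only on $b_{i-1},b_i$, and $\psi_{j+1}$ only on $b_{j+1}$.*

**Proof.** Write $L=\sum_{i>j}\chi_i$, with the same dependence on the digits. For $i>j$, let $m_i(b_i)$ be the minimum of $\sum_{l>i}\chi_l$ over the later digits, so $m_v=0$. Put $m_j=\min L$. The reduced costs $\psi_i=\chi_i+m_i-m_{i-1}$ are nonnegative and add up to $L-\min L$. $\square$

Given polytopes $P_b\subset\mathbb R^D$ and a chain code $z$, the *embedding polytope* is
$$Q=\operatorname{conv}\bigcup_b\big(P_b\times\{z(b)\}\big).$$
Fixing some coordinates of $z$ to $0$ or $1$ gives a face of $Q$, namely the convex hull of the remaining pieces. In particular, $(x,z)\in Q$ with $z$ binary is a formulation of $x\in\bigcup_bP_b$.

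**Definition 2.3 (Ideal in Projection).** A formulation with variables $(x,z)$ and auxiliary continuous variables is *ideal in projection* if its linear relaxation projects onto $Q$. Its *size* is its total number of variables and constraints.

This is weaker than requiring $z$ to be integral at every vertex of the lifted polyhedron. Both notions give the same bound for every objective and all side constraints in $(x,z)$.

## 2.2 Folding Families

**Definition 2.4 (Regular Space).** Let $d\ge2$ be an integer. A linear space $V\subset C^2[0,1]$ is *$d$-regular* if:

- **(R1)** the second derivatives of its members are restrictions of functions in one translation-invariant space $U\subset C(\mathbb R)$ of dimension at most $d$;
- **(R2)** for every $p\in V$ there is a complex polynomial $\omega$ of degree at most $d$ with $|\omega|/d\le|p''|\le|\omega|$ on $[0,1]$.

Condition (R1) is a form of the affine self-similarity in [11, Section 3.3]. Polynomials of degree at most $d$ form a $d$-regular space.

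The space $V_{\rm trig}=\operatorname{span}\{1,t,\cos2\pi t,\sin2\pi t\}$ is $d$-regular for an absolute constant $d$. Indeed, (R1) is clear, and every second derivative has the form $c\sin2\pi(t-a)$ with $0\le a<1/2$. Then (R2) holds because
$$\frac{\sin2\pi s}{(s+\frac12)\,s\,(s-\frac12)(s-1)}$$
extends to a continuous function without zeros on $[-\frac12,1]$.

**Definition 2.5 (Folding Family).** Let $G_0,G_1$ be nonempty finite sets of maps $[0,1]\to\mathbb R^D$ with coordinates in $V$. The polytopes
$$P_b=\operatorname{conv}\{g(t(b)):g\in G_{b_v}\}$$
form a *folding family over $V$*. We write $|G|=|G_0|+|G_1|$.

The dependence on the last digit allows consecutive pieces to be mirror images.

## 2.3 Automata and Residues

An *automaton* of width $w$ is a sequence of maps $\tau_0,\dots,\tau_v$ on words, each with at most $w$ values, called *states*. We require that $\tau_0$ be constant and that $\tau_j(b)$ be determined by $\tau_{j-1}(b)$ and $b_j$. Thus $\tau_j(u)$ is defined for nodes $u$ of level $j$. The automaton *recognizes* a set $X$ if membership in $X$ is determined by $\tau_v$.

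Our basic example is the *residue automaton* of modulus $q$,
$$h_j(b)=\lfloor2^jt(b)\rfloor\bmod q .$$

We use two classical facts.

- **Small moduli.** By Chebyshev's bound on the product of primes, a nonzero integer of absolute value at most $2^m$, with $m\ge1$, has a prime non-divisor of size $O(m)$. Hence, given $m$ pairs of distinct nodes of equal level, some modulus $q=O(mv)$ gives different states to the two nodes of every pair. This is a standard device in perfect hashing [9].
- **Harris's inequality [12].** For finitely many independent binary random variables, the probability that several decreasing events all occur is at least the product of their probabilities.

# Chapter 3. Convex Hulls of Folding Constructions

Following Yannakakis [21], we look for a small set of nonnegative functions that generates the slack of every valid inequality.

**Theorem 3.1.** *There is an absolute constant $C\ge1$ with the following property. For every $d$-regular space $V$ and every $v\ge2$, there is a set $\Gamma$ of at most $(dv)^C$ nonnegative functions on $\{0,1\}^v$ such that every nonnegative function*
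$$M(b)=p(t(b))+L(b),\qquad p\in V,\quad L\text{ a chain function},\tag{3.1}$$
*is a nonnegative combination of members of $\Gamma$.*

On a short interval, $M$ is a chain function up to an error governed by $|p''|$. This error matters only where $M$ is small, and Section 3.1 shows that there are few such places. They can therefore be told apart by residues.

A residue may also match at the wrong place, where $|p''|$ could be exponentially smaller. Section 3.2 provides sets that prevent this. Sections 3.3 and 3.4 assemble a telescoping sum over the levels, in the spirit of the factorization for polygons in [8]. All implied constants in this chapter are absolute.

## 3.1 Words with Small Slack

The next lemma uses the exchange argument familiar from monotone comparative statics [18].

**Lemma 3.2.** *Let $M=p\circ t+L\ge0$, where $L$ is a chain function, $p\in C^2[0,1]$ and $p''$ has at most $k$ zeros. Let $x^1<\dots<x^m$ be words with $M(x^i)\le\mu$. Suppose that each interval $[t(x^i),t(x^{i+1})]$ contains a dyadic interval $J_i$ with*
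$$|J_i|^2\min_{J_i}|p''|>8\mu .$$
*Then $m\le(5k+4)v+1$.*

**Proof.** Let $u_i$ be the longest common prefix of $x^i$ and $x^{i+1}$. The midpoint of $I_{u_i}$ lies in $(t(x^i),t(x^{i+1})]$, so the nodes $u_i$ are distinct. The interval $J_i$ is a proper dyadic subinterval of $I_{u_i}$, so it lies in one half of it.

Discard the at most $kv$ indices for which $p''$ vanishes in the interior of $I_{u_i}$. Give every other index a type, consisting of:

- the level and the last digit of $u_i$, taken as $0$ for the root;
- the half of $I_{u_i}$ that contains $J_i$;
- the component of $\{p''\ne0\}$ that contains the interior of $I_{u_i}$.

There are at most $4(k+1)v$ types. It suffices to show that no two indices $i<i'$ have the same type.

Suppose they do. Put $u=u_i$, $u'=u_{i'}$, $a=t(u)$ and $a'=t(u')$. If $p''>0$ on the common component, choose the words $u\sigma=x^i$ and $u'\sigma'=x^{i'+1}$. Otherwise choose $u\sigma=x^{i+1}$ and $u'\sigma'=x^{i'}$. Let $r=t(u\sigma)-a$ and $r'=t(u'\sigma')-a'$. Then $r'-r$ has the sign of $p''$.

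Since $u$ and $u'$ end in the same digit, exchanging the suffixes preserves the sum of the two values of $L$. With $J$ the interval between $r$ and $r'$, we obtain
$$2\mu\ \ge\ M(u\sigma)+M(u'\sigma')-M(u\sigma')-M(u'\sigma)=\int_a^{a'}\!\!\int_J|p''(s+\rho)|\,d\rho\,ds .$$

The interval $J$ contains $|I_u|/2$. Because $J_i$ and $J_{i'}$ lie on the same side of their midpoints, $J$ contains $J_i-a$ or $J_{i'}-a'$.

In the first case, $s+J$ contains the right half of $J_i$ for all $s\in[a,a+|J_i|/2]$. In the second, it contains the left half of $J_{i'}$ for all $s\in[a'-|J_{i'}|/2,a']$. Either way the integral exceeds $8\mu/4=2\mu$, a contradiction. $\square$

## 3.2 Sets on Which a Polynomial Stays Large

**Lemma 3.3.** *For all $d,v\ge2$ there is a family $\mathcal X$ of $(dv)^{O(1)}$ nonempty sets of words, each recognized by an automaton of width $(dv)^{O(1)}$, with the following property. Let $\omega\neq0$ be a complex polynomial of degree at most $d$ whose roots are at distance at least $4d\,2^{-v}$ from the real axis. Then every word $b$ lies in some $X\in\mathcal X$ such that*
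$$|\omega(t(b'))|\ge\tfrac12|\omega(t(b))|\qquad\forall b'\in X.\tag{3.2}$$

**Proof.** We identify words with their values under $t$. Fix $\omega$ and $x=t(b)$. We construct a random set that works for $(\omega,x)$ with probability $(dv)^{-O(1)}$, and whose distribution comes from a short list.

*Step 1: choosing levels.* Summing over the roots $\zeta$ with multiplicity, define for $s\ge0$
$$\Phi(s)=\sum_\zeta\log_2\Big(1+\frac{2^{-s}}{|x-\zeta|}\Big),\qquad\Psi(s)=-\Phi'(s)=\sum_\zeta\frac{2^{-s}}{2^{-s}+|x-\zeta|}.$$
Both functions are nonincreasing. They satisfy $\Psi\le\Phi\le dv$, $\Psi\le d$ and $\Psi(v)\le1/4$.

Start with $s_0=0$ and $g_{-1}=1$, and write $\Phi_i=\Phi(s_i)$ and $\Psi_i=\Psi(s_i)$. As long as $\Psi_i>1/4$, put
$$g_i=\begin{cases}2g_{i-1}&\text{if }66g_{i-1}\Psi_i\le\Phi_i\quad\text{(a long step)},\\ \lceil g_{i-1}/2\rceil&\text{otherwise}\quad\text{(a short step)},\end{cases}\qquad s_{i+1}=\min(s_i+g_i,v).$$
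The process stops at some $s_m$ with $\Psi_m\le1/4$. Every $g_i$ is a power of two, and
$$g_i=1\quad\text{or}\quad33g_i\Psi_i\le\Phi_i.\tag{3.3}$$
This is clear for a long step. For a short step with $g_i>1$, induction gives
$$\Phi_i\ge\Phi_{i-1}-g_{i-1}\Psi_{i-1}\ge32g_{i-1}\Psi_{i-1}\ge64g_i\Psi_i .$$

At a short step, $132g_i\Psi_i>\Phi_i$. Unless it is the last step, either $\Psi_{i+1}\le\Psi_i/2$ or
$$\Phi_{i+1}\le\Phi_i-g_i\Psi_{i+1}\le\big(1-\tfrac1{264}\big)\Phi_i .$$
The product $\Phi_i\Psi_i$ is nonincreasing and lies in $(1/16,\,d^2v]$ for $i<m$. Hence there are $O(\log(dv))$ short steps.

By (3.3), $g_i\le dv$, so the long steps outnumber the short ones by at most $\log_2(dv)$. Thus $m\le m_0$ for some $m_0=O(\log(dv))$ depending only on $d$ and $v$.

*Step 2: the random set.* Let $\rho_l=2^{-s_l}$. An *$l$-interval* is a half-open dyadic subinterval of $[0,1)$ of length $\rho_l$. Call it *marked* if it does not contain $x$, but contains a point at distance less than $2\rho_l$ from $x$ or from a root. For each $l$, at most $5(d+1)$ intervals are marked.

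By Section 2.3, there is a modulus $q\le q_0=O(dvm_0)$ such that, for every $l\le m$, the state $h_{s_l}$ of each marked $l$-interval differs from that of $x$.

Choose random subsets $S_1,\dots,S_m,S_*$ of $\mathbb Z_q$. Each residue belongs to $S_l$ with probability $1/8$ and to $S_*$ with probability $1/(6d)$, all independently. Let
$$X=\{y:\ h_{s_l}(y)\in S_l\text{ for }1\le l\le m,\ \ h_{s_m}(y)\in S_*\}.$$
This set is recognized by an automaton of width $2q$, which stores the residue and whether a test has failed.

We have $x\in X$ with probability $8^{-m}/(6d)$, and we condition on this event. The remaining choices stay independent, and they include those for all marked intervals.

*Step 3: good events.* For $i<m$, let *ring $i$* consist of the words $y$ with $\rho_{i+1}\le|y-x|<\rho_i$. Let $\nu_l(y)$ be the number of roots at distance less than $\rho_l$ from $y$. We define $m+1$ decreasing events, each of conditional probability at least $1/2$.

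The event $E_*$ is that $\nu_m(y)=0$ for every $y\in X$ with $|y-x|\ge\rho_m$. The offending words lie in at most $3d$ marked $m$-intervals. Each of these meets $X$ with probability at most $1/(6d)$.

If $g_i=1$, the event $E_i$ is that $X$ misses ring $i$. This ring is covered by at most four marked $(i+1)$-intervals. Each of these meets $X$ with probability at most $1/8$.

If $g_i>1$, the event $E_i$ is that every $y\in X$ in ring $i$ satisfies
$$\nu_l(y)\le12\cdot4^{i-l}\,\Psi_i\qquad(i\le l\le m).\tag{3.4}$$
Every root counted here is within $2\rho_i$ of $x$, so it contributes at least $1/3$ to $\Psi_i$. There are thus at most $3\Psi_i$ such roots, and (3.4) is automatic for $l\le i+1$.

For $l\ge i+2$, each root is counted for words in at most three $l$-intervals. So fewer than $4^{l-i}$ of the $l$-intervals contain a word of ring $i$ that violates (3.4). For each of them, the $l'$-intervals containing it are marked for $i+1\le l'\le l$, so it meets $X$ with probability at most $8^{i-l}$. Hence $E_i$ fails with probability at most $\sum_{l\ge i+2}2^{i-l}=1/2$.

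By Harris's inequality, the probability that $x\in X$ and all these events occur is at least $16^{-m_0}/(12d)$.

*Step 4: the events imply (3.2).* Let $y\in X$. Since $\Psi_m\le1/4$, we have $\sum_\zeta\rho_m/|x-\zeta|\le\frac43\Psi_m\le\frac13$. If $|y-x|<\rho_m$, it follows that
$$\frac{|\omega(y)|}{|\omega(x)|}\ge\prod_\zeta\Big(1-\frac{\rho_m}{|x-\zeta|}\Big)\ge\frac23 .$$

Otherwise $y$ lies in a ring $i$ with $g_i>1$, and $\nu_m(y)=0$. Put $\rho=\rho_i$. For every root we have $\rho+|x-\zeta|\le2\rho+|y-\zeta|$, and we claim that
$$\log_2\frac{\rho+|x-\zeta|}{|y-\zeta|}\le\frac{9\rho}{\rho+|x-\zeta|}+\log_2^+\frac{\rho}{|y-\zeta|}.$$
If $|y-\zeta|\ge\rho$, the left side is at most $3\rho/|y-\zeta|$, and $\rho+|x-\zeta|\le3|y-\zeta|$. If $|y-\zeta|<\rho$, then $\rho+|x-\zeta|\le3\rho$, and the first term on the right is at least $3>\log_23$. This proves the claim.

Using $\nu_m(y)=0$, the bound $g_l\le2^{l-i}g_i$ and (3.4), we get
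$$\sum_\zeta\log_2^+\frac{\rho}{|y-\zeta|}\le\sum_{l=i}^{m-1}g_l\,\nu_l(y)\le24g_i\Psi_i .$$
Therefore, by (3.3),
$$\log_2\frac{|\omega(y)|}{|\omega(x)|}=\Phi_i-\sum_\zeta\log_2\frac{\rho+|x-\zeta|}{|y-\zeta|}\ \ge\ \Phi_i-33g_i\Psi_i\ \ge\ 0 .$$

*Step 5: one family for all polynomials.* The distribution of $X$ depends only on $q$ and on the sequence of long and short steps. There are at most $q_02^{m_0+1}=(dv)^{O(1)}$ possibilities.

The requirement on $X$ depends only on $x$ and on the set of words $y$ with $|\omega(y)|^2<|\omega(x)|^2/4$. That set is a union of at most $d$ intervals of words, so there are $2^{O(dv)}$ different requirements.

Draw a sufficiently large constant multiple of $d^2v\,16^{m_0}$ independent sets from each distribution. By the union bound, with positive probability every requirement is met by one of them. We take $\mathcal X$ to be the nonempty sets of such an outcome. $\square$

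## 3.3 Local Approximations

For $j<v$, let $r_j(b)=\sum_{i>j}b_i2^{-i}$. For $p\in V$ and a node $u$ of level $j$, define the Taylor remainder
$$e_u(b)=p\big(t(u)+r_j(b)\big)-p(t(u))-p'(t(u))\,r_j(b).$$
It is defined for all words and ignores their first $j$ digits.

**Lemma 3.4.** *For each $j<v$ there are at most $d$ functions $\phi_{j,i}:\{0,1\}^v\to[-1,1]$, independent of $p$ and $u$, such that $e_u=\sum_ic_i\phi_{j,i}$ with $|c_i|\le4^{-j}\max_{I_u}|p''|$.*

**Proof.** We use the classical maximal determinant choice of basis. Restrict the space $U$ of (R1) to $[0,2^{-j}]$, fix a basis, and choose points $\rho_i$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the corresponding Lagrange functions $\ell_i$ are bounded by $1$.

By translation invariance, $p''(t(u)+\rho)=\sum_ip''(t(u)+\rho_i)\ell_i(\rho)$. Taylor's formula now gives the claim with
$$\phi_{j,i}(b)=4^j\int_0^{r_j(b)}(r_j(b)-\rho)\,\ell_i(\rho)\,d\rho.\qquad\square$$

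The *elementary functions* are the constant $1$, the functions $1\pm\phi_{j,i}$, and the indicators $[b_i=\alpha,\ b_{i+1}=\beta]$. Let $\mathcal K_0$ be the cone they generate. By Lemma 2.2, it contains every nonnegative chain function.

Fix the family $\mathcal X$ of Lemma 3.3, and set
$$N=|\mathcal X|,\qquad H=3dv,\qquad\eta=\frac1{33d}.$$
Let $\delta$ be the least integer with
$$4^\delta\ge28HN^2/\eta.\tag{3.5}$$
Then $2^\delta=(dv)^{O(1)}$. None of these choices depends on $M$.

Now fix $M$ as in (3.1). If $p''\equiv0$, then $M\in\mathcal K_0$, so assume otherwise. Subtracting a nonnegative constant, we may also assume $\min M=0$.

Let $\omega(s)=A\prod_\zeta(s-\zeta)$ be given by (R2). Define the *scale* $\kappa(u)$ of a node of level $j$ by
$$\kappa_j(s)=4^{-j}|A|\prod_\zeta\big(|s-\zeta|^2+16d^24^{-j}\big)^{1/2},\qquad\kappa(u)=\max_{I_u}\kappa_j .$$
For every descendant $u'$ of $u$,
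$$4^{-j}\max_{I_u}|p''|\le\kappa(u),\qquad\kappa(u')\le4^{j-|u'|}\kappa(u).\tag{3.6}$$
Taylor's formula and Lemma 3.4 then give
$$|e_u|\le\kappa(u),\qquad d\,\kappa(u)\pm e_u\in\mathcal K_0.\tag{3.7}$$

On the real axis, $\kappa_j$ is the modulus of a polynomial of degree at most $d$ whose roots have imaginary part at least $4d\,2^{-j}$. So Lemma 3.3 applies to it. Its logarithmic derivative is at most $2^j/8$ in absolute value, so $\kappa_j$ varies by a factor of at most $e^{1/8}$ on $I_u$. On $[0,1]$ it varies by a factor of at most $(1+2^j/(4d))^d\le2^{dv}$.

Call $u$ *low* if $M(b)<\eta\,\kappa(u)$ for some $b\in\langle u\rangle$. By (3.6), the ancestors of a low node are low.

**Lemma 3.5.** *Each level has $O(d^3v^2)$ low nodes.*

**Proof.** At level $j$, set aside the $O(d^3)$ nodes whose interval is within $4d^22^{-j}$ of a root of $\omega$. For every other node $u$ and every $s\in I_u$,
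$$\kappa(u)\le e^{1/8}(1+d^{-2})^{d/2}\,4^{-j}|\omega(s)|\le2d\,4^{-j}|p''(s)| .$$

Divide the remaining low nodes into at most $dv+1$ classes, each with scales in a range $[\bar\kappa,2\bar\kappa)$. List one class from left to right. Each node in an odd position contains a word with $M\le\mu:=2\eta\bar\kappa$. Each node $u$ in an even position satisfies
$$|I_u|^2\min_{I_u}|p''|\ge\frac{\bar\kappa}{2d}>8\mu .$$
Since $p''$ has at most $d$ zeros, Lemma 3.2 shows that the class has $O(dv)$ nodes. $\square$

From now on we use only the levels $0,\delta,2\delta,\dots$ that are smaller than $v$. The *parent* of a node is its ancestor $\delta$ levels above. A node is *active* if it is the root or its parent is low.

Low nodes are active, so the parent of an active node is active. Each level has at most $(dv)^{O(1)}$ active nodes, and at least one because $\min M=0$.

**Lemma 3.6.** *For each active node $u$ there is a function $R_u=L_u+e_u$, with $L_u$ a $|u|$-chain function, such that:*

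- *(a) $R_u\ge\min(M,\kappa(u))$ on $\langle u\rangle$;*
- *(b) $H\kappa(u)\pm R_u\in\mathcal K_0$;*
- *(c) $R-R_u$ agrees on $\langle u\rangle$ with a nonnegative $|u|$-chain function, where $R$ is the function of the parent of $u$, or $R=M$ if $u$ is the root.*

**Proof.** We proceed downward from the root. Write $\kappa=\kappa(u)$. On $\langle u\rangle$, we have $R\ge\min(M,\kappa)\ge0$, and $R$ is the sum of $p\circ t$ and a chain function. Hence $R=L'+e_u$ on $\langle u\rangle$, for a $|u|$-chain function $L'\ge-\kappa$.

Write $L'=a+\sum_i\psi_i$ as in Lemma 2.2, and set
$$L_u=\min(a,3\kappa)+\sum_i\min(\psi_i,3\kappa).$$
Then (c) holds. At a word where no term has been reduced, $R_u=R$. At any other word $L_u\ge2\kappa$, and so $R_u\ge\kappa$. This proves (a).

Finally, $|L_u|\le3(v+1)\kappa$ and $3(v+1)+d\le H$, so (b) follows from (3.7). $\square$

## 3.4 Proof of Theorem 3.1

By Section 2.3, there is a modulus $q\le q_1=(dv)^{O(1)}$ whose residue automaton $h$ separates the active nodes of each level. The bound $q_1$ does not depend on $M$.

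**The generators.** A *state indicator* is a function $[\tau_j=c]$, where $\tau$ is the automaton of a set in $\mathcal X$ or a residue automaton of modulus at most $q_1$. The constant $1$ is a state indicator, with $j=0$.

Let $\Gamma$ consist of all products of:

- one elementary function;
- six state indicators;
- the indicator that a block of at most $\delta$ consecutive digits, possibly empty, has prescribed values.

This set has $(dv)^{O(1)}$ members and does not depend on $M$.

Let $\mathcal K$ be the cone generated by products of one elementary function and three state indicators. It contains the product of any member of $\mathcal K_0$ with any nonnegative function of three states. We write $F\succeq F'$ if $F-F'\in\mathcal K$. We say that this holds *on $Z$* if $F-F'$ agrees on $Z$ with a member of $\mathcal K$.

A *cell* is a set of words defined by three states and a block of at most $\delta$ digits. If the words can be partitioned into cells with $F\succeq0$ on each, then $F\in\operatorname{cone}\Gamma$.

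**Weights and penalties.** For $X\in\mathcal X$, let $X_j$ be the union of the sets $\langle u\rangle$ of level $j$ that meet $X$. Membership in $X_j$ is determined by the state at level $j$ of the automaton of $X$. Let $c_{j,X}$ be the least scale of these nodes, and put
$$W_j=\sum_{X\in\mathcal X}c_{j,X}1_{X_j}.$$
For consecutive levels $j$ and $j'=j+\delta$, we have $X_{j'}\subseteq X_j$, and $c_{j',X}\le4^{-\delta}c_{j,X}$ by (3.6). Thus
$$4^{-\delta}W_j-W_{j'}\ \text{ is a sum of nonnegative functions of two states.}\tag{3.8}$$

Let $u$ be an active node of level $j$. Applying Lemma 3.3 to $\kappa_j$ and a word of $\langle u\rangle$ gives a set $X(u)\in\mathcal X$ with
$$\langle u\rangle\subseteq Y_u:=X(u)_j,\qquad c_{j,X(u)}\ge\kappa(u)/4 .$$
Summing over $h$ and the $N$ automata of $\mathcal X$, define
$$\Delta_u=\sum_\tau[\tau_j\ne\tau_j(u)],\qquad T_u=1_{Y_u}R_u+5H\,W_j\Delta_u .$$
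On $\langle u\rangle$ we have $T_u=R_u$. The second term penalizes words that an automaton can distinguish from $u$.

We need three estimates. First, Lemma 3.6(b) gives
$$\pm1_{Y_u}R_u\preceq H\kappa(u)1_{Y_u}\preceq4HW_j.\tag{3.9}$$

Second, let $u^+$ be any active node of level $j'$. Since $\Delta_{u^+}$ is a sum of $N+1\le2N$ indicators, (3.9), (3.8) and (3.5) give
$$T_{u^+}\preceq14HN\,W_{j'}\preceq\frac{\eta}{2N}W_j.\tag{3.10}$$

Third,
$$W_j\preceq N\kappa(u)+W_j\Delta_u.\tag{3.11}$$
To see this, consider one term of $W_j$. If $\langle u\rangle\subseteq X_j$, then $c_{j,X}\le\kappa(u)$. Otherwise the automaton of $X$ distinguishes every word of $X_j$ from $u$, so $1_{X_j}\preceq1_{X_j}\Delta_u$.

**The telescoping sum.** Let $\pi_j(b)$ be the active node of level $j$ with residue $h_j(b)$. If there is none, let it be the leftmost active node of that level. Put
$$M_j(b)=T_{\pi_j(b)}(b).$$
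If $j^*$ is the last level in use, then
$$M=(M-M_0)+\sum_{j=0,\delta,\dots,j^*-\delta}(M_j-M_{j+\delta})+M_{j^*}.$$
We show that every summand belongs to $\operatorname{cone}\Gamma$.

We have $M_0=R_{\rm root}$, so $M-M_0\in\mathcal K_0$ by Lemma 3.6(c).

For the last summand, fix $h_{j^*}$ and the at most $\delta$ remaining digits. On this cell $u=\pi_{j^*}$ is constant, and $R_u$ is a nonnegative constant by Lemma 3.6(a). Hence $M_{j^*}\succeq0$ on the cell.

Now consider $M_j-M_{j'}$ with $j'=j+\delta$. First fix $h_j$ and the digits $\sigma=(b_{j+1},\dots,b_{j'})$. They determine $u=\pi_j(b)$ and $u^+=\pi_{j'}(b)$. Then fix the states at level $j$ of the automata of $X(u)$ and $X(u^+)$. This partitions the words into cells. On each cell $Z$ we must show that $T_u\succeq T_{u^+}$. Put $u'=u\sigma$.

*Case 1: one of the three fixed states differs from its value at $u$.* Then $W_j\Delta_u\succeq W_j$ on $Z$. By (3.9) and (3.10),
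$$T_u\succeq HW_j\succeq T_{u^+}\quad\text{on }Z.$$

*Case 2: all three states agree with those of $u$, and $u$ is low.* Then $u'$ is active. At level $j'$, the three automata have the same states on $Z$ as at $u'$. Hence $u^+=u'$ and $Z\subseteq Y_u\cap Y_{u'}$. On $Z$,
$$T_u-T_{u'}=(R_u-R_{u'})+5H(W_j-W_{j'})\Delta_u+5HW_{j'}(\Delta_u-\Delta_{u'}).$$

By Lemma 3.6(c), the first term agrees on $\langle u'\rangle$ with a nonnegative $j'$-chain function. Both sides of that identity ignore the first $j$ digits, so it also holds on $Z$. The second term is in $\mathcal K$ by (3.8).

For the third term, note that on $Z$ an automaton that agrees with $u$ at level $j$ also agrees with $u'$ at level $j'$. Therefore
$$\Delta_u-\Delta_{u'}=\sum_\tau[\tau_j\ne\tau_j(u)]\,[\tau_{j'}=\tau_{j'}(u')]\quad\text{on }Z.$$
The product of the right side with $W_{j'}$ is in $\mathcal K$.

*Case 3: all three states agree with those of $u$, and $u$ is not low.* Then $Z\subseteq Y_u$, and Lemma 3.6(a) gives $R_u\ge\eta\kappa(u)$ on $\langle u\rangle$.

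On $\langle u'\rangle$, write $R_u=L'+e_{u'}$ with $L'$ a $j'$-chain function. Then $L'\ge\eta\kappa(u)-\kappa(u')$. The identity ignores the first $j$ digits, so it also holds on $Z$. By (3.7), (3.6) and (3.5),
$$R_u\succeq\eta\kappa(u)-(d+1)\kappa(u')\succeq\frac\eta2\kappa(u)\quad\text{on }Z.$$
Combining this with (3.11) and (3.10), we get
$$T_u\succeq\frac{\eta}{2N}\big(N\kappa(u)+W_j\Delta_u\big)\succeq\frac{\eta}{2N}W_j\succeq T_{u^+}\quad\text{on }Z.$$

The three cases cover all cells, so $M\in\operatorname{cone}\Gamma$. $\square$

## 3.5 MILP Formulations

**Theorem 3.7 (Main Theorem).** *Let $(P_b)$ be a folding family of $2^v$ polytopes in $\mathbb R^D$ over a $d$-regular space, and let $z$ be a chain code. Then $\bigcup_bP_b$ has a formulation that is ideal in projection, whose only integer variables are $z_1,\dots,z_v$, and whose size is*
$$O\big(|G|\,(D+(dv)^C)\big).$$

**Proof.** For $a\in\{0,1\}$ and $g\in G_a$, put $F_g(b)=(1,g(t(b)),z(b))$. Let $E_{a,g}$ be the linear span of the vectors
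$$\big(F_g(b),\ (\gamma(b))_{\gamma\in\Gamma}\big),\qquad b_v=a .$$
We combine these spaces as in Balas's formulation of a union [1]:
$$\begin{aligned}
&\text{(a)}\quad(1,x,z)=\sum_{a\in\{0,1\}}\sum_{g\in G_a}y^{a,g},\\
&\text{(b)}\quad(y^{a,g},w^{a,g})\in E_{a,g}&&\forall a,\ g\in G_a,\\
&\text{(c)}\quad w^{a,g}\ge0&&\forall a,\ g\in G_a .
\end{aligned}\tag{3.12}$$
A subspace is described by no more equations than it has coordinates, so (3.12) has the stated size.

We claim that (b) and (c) project, in $y^{a,g}$, onto $\operatorname{cone}\{F_g(b):b_v=a\}$. The projection clearly contains this cone.

Conversely, suppose that $c^\top F_g(b)\ge0$ whenever $b_v=a$. Adding a large multiple of $[b_v\ne a]$ gives a nonnegative function of the form (3.1). By Theorem 3.1, there are $\mu_\gamma\ge0$ with
$$c^\top F_g(b)=\sum_\gamma\mu_\gamma\gamma(b)\qquad\text{whenever }b_v=a .$$
This identity extends linearly to $E_{a,g}$, so (b) and (c) imply $c^\top y^{a,g}\ge0$. Farkas's lemma proves the claim.

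By (a), the projection of (3.12) in $(x,z)$ is therefore the convex hull of the points $(g(t(b)),z(b))$ with $g\in G_{b_v}$. This is $Q$. $\square$

# Chapter 4. Applications and Lower Bounds

## 4.1 Conical Surface and Helix Constraints

We first restate the construction of [11]. Let $v\ge3$ and $\theta_j=2\pi2^{-j}$. On points $(x_1,x_2,x_3,\alpha)$, let $A_\varphi$ rotate $(x_1,x_2)$ by the angle $\varphi$ and add $\varphi$ to $\alpha$. Let $S$ change the signs of $x_2$ and $\alpha$.

Assume bounds $0\le K'\le x_3\le K$ with $K>0$. The relaxation [11, (3.6)] of $x_1+ix_2=x_3e^{i\alpha}$, for $\alpha\in[0,2\pi]$, is
$$\text{(a)}\ \ y_0=(x_1,x_2,x_3,\alpha),\qquad\text{(b)}\ \ y_j=S^{z_j}A_{-\theta_j}y_{j-1}\ \ (1\le j\le v),\qquad\text{(c)}\ \ y_v\in B.\tag{4.1}$$
Here $z$ is binary, and $B$ is a polytope enclosing the part of the helix with $\alpha\in[0,\theta_v]$. It is given by a bounded number of inequalities, which may include cuts from [11, Section 3.2.2]. Its points with $x_3>0$ have $(x_1,x_2)\ne0$.

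Omitting $\alpha$, and using the corresponding base polytope, gives the relaxation [11, (3.5)] of $x_3=\sqrt{x_1^2+x_2^2}$. Fixing $x_3=1$ and projecting gives the sine and cosine relaxations.

**Theorem 4.1.** *Each of these bounded relaxations has a formulation of size $O(v^C)$ that is ideal in projection, with the same polytopes and the same binary variables $z_1,\dots,z_v$.*

**Proof.** Define $b$ by $b_0=1$ and $z_j=b_{j-1}\oplus b_j$, which is a chain code. We claim that
$$y_0=A_{2\pi t(b_1\dots b_j)}\,(A_{\theta_j}S)^{1-b_j}\,y_j\qquad(0\le j\le v).$$
This is trivial for $j=0$. For the inductive step, substitute $y_{j-1}=A_{\theta_j}S^{z_j}y_j$. Since $SA_\varphi=A_{-\varphi}S$ and $\theta_{j-1}=2\theta_j$, both values of $b_{j-1}$ give
$$(A_{\theta_{j-1}}S)^{1-b_{j-1}}A_{\theta_j}S^{z_j}=A_{\theta_j}S^{1-b_j}=A_{b_j\theta_j}(A_{\theta_j}S)^{1-b_j}.$$
This proves the claim.

The piece with code $z(b)$ is thus $A_{2\pi t(b)}B_{b_v}$, where $B_1=B$ and $B_0=A_{\theta_v}SB$. Let $G_a$ consist of the maps $s\mapsto A_{2\pi s}y$ for the vertices $y$ of $B_a$. This is a folding family over $V_{\rm trig}$ with $|G|=O(1)$, so Theorem 3.7 applies. The same argument works when coordinates are omitted. $\square$

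## 4.2 Polynomial and Smooth Constraints

Because Theorem 3.7 is polynomial in $d$, it also applies to curves without any self-similarity. The next result includes the graphs $x_2=\varphi(x_1)$ over compact intervals.

**Theorem 4.2.** *Let $f:[0,1]\to\mathbb R^D$, and use any chain code.*

1. *If $f$ is a polynomial of degree at most $d$, its piecewise linear interpolant on $2^v$ equal intervals has a formulation of size $O(D+(dv)^C)$ that is ideal in projection.*
2. *If $f$ is real-analytic on a neighborhood of $[0,1]$, there is a union of $2^v$ polytopes that contains $f([0,1])$ and lies within distance $O(4^{-v})$ of it. This union has a formulation of size $O(v^{2C})$ that is ideal in projection.*
3. *If $f$ is infinitely differentiable on $[0,1]$, the conclusion of item 2 holds with size $n^{o(1)}$.*

*All three formulations use $v$ binary variables. The implied constants in items 2 and 3 depend on $f$.*

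**Proof.** For item 1, apply Theorem 3.7 with $G_0=G_1=\{f,\ f(\cdot+2^{-v})\}$.

For the other items, choose a polynomial $\tilde f$ with $\|f-\tilde f\|_\infty\le4^{-v}$. Its piecewise linear interpolant differs from $f$ by at most
$$\varepsilon=\big(1+\tfrac18\|f''\|_\infty\big)4^{-v}.$$
Add the box $[-\varepsilon,\varepsilon]^D$ to each segment. The resulting union contains the curve and lies within $2\varepsilon$ of it in the maximum norm. Its embedding polytope is that of the interpolant plus the same box, which costs $O(D)$ further variables and constraints.

It remains to bound the degree of $\tilde f$ (see [5]). By Bernstein's theorem, the error of best approximation of an analytic function decreases geometrically with the degree, so degree $O(v)$ suffices. By Jackson's theorem, the error at degree $d$ is $O(d^{-r})$ for a $C^r$ function, so degree $O(4^{v/r})$ suffices. In item 3 this holds for every $r$. Item 1 now gives the stated sizes. $\square$

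## 4.3 Lower Bounds

Some increase over the $O(\log n)$ size of [11] is unavoidable. The proof counts faces, as in Goemans [10].

**Theorem 4.3.** *For each relaxation in Theorem 4.1 and any chain code, a formulation that is ideal in projection has at least $\frac12v\log_2v-O(v)$ inequalities.*

**Proof.** Restrict $Q$ to its face $x_3=K$, and project onto $(x_1,z)$. For the sine relaxation, use $x_2$ instead. Neither operation increases the number of inequalities needed in an extended formulation.

The result is the convex hull of points $(p(t(b)),z(b))$, where $p$ ranges over a bounded number of nonzero sinusoids for each value of $b_v$. Each $p''$ has at most three zeros in $[0,1]$. The $v$-dimensional lower faces of this polytope project to $0/1$ polytopes that cover $[0,1]^v$.

Let $x_1\ge\ell(z)$ define one of these faces, and let $p$ be a sinusoid used for $b_v=a$. For large $c$, the function
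$$p(t(b))-\ell(z(b))+c\,[b_v\ne a]$$
is nonnegative. Between any two words there is a dyadic interval on which $p''$ does not vanish. So Lemma 3.2, with $\mu=0$, shows that this function has $O(v)$ zeros. Hence the face has $O(v)$ vertices.

By Carathéodory's theorem, its projection is covered by $2^{O(v)}$ simplices with $0/1$ vertices. By Hadamard's inequality, each has volume at most $v^{v/2}/v!$. The number of lower faces is therefore at least
$$v!\,v^{-v/2}\,2^{-O(v)}=2^{\frac12v\log_2v-O(v)}.$$
A projection of a polyhedron with $m$ inequalities has at most $2^m$ nonempty faces, and the bound follows. $\square$

The restriction to one parameter in Theorem 3.1 is also necessary.

**Theorem 4.4.** *Let $p(s_1,s_2)=(s_2-s_1^2)^2$. Every linear extended formulation of*
$$\operatorname{conv}\big\{\big(p(t(a),t(b)),\,a,\,b\big):a,b\in\{0,1\}^v\big\}$$
*has $2^{\Omega(\sqrt v)}$ inequalities.*

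**Proof.** By Erdős and Turán [7], there is a set of $\Omega(\sqrt v)$ integers in $[1,v/4]$ with distinct pairwise sums. Let $\Sigma$ be the set of their doubles. Consider the face on which $p=0$ and $a_i=0$ for all $i\notin\Sigma$. For $a$ supported on $\Sigma$,
$$t(a)^2=\sum_{i\in\Sigma}a_i2^{-2i}+\sum_{\substack{i,j\in\Sigma\\ i<j}}a_ia_j2^{-(i+j-1)}.$$
The digit positions on the right are distinct and at most $v$. So every such $a$ occurs in the face, with $b_{i+j-1}=a_ia_j$.

The face therefore projects onto the correlation polytope $\operatorname{conv}\{aa^\top:a\in\{0,1\}^\Sigma\}$. Every extended formulation of that polytope has at least $1.5^{|\Sigma|}$ inequalities [14]. $\square$

## 4.4 Comparison with Folding and CDC Constructions

For the bounded conical surface and helix relaxations with $n$ pieces, the three approaches compare as follows.

| Formulation | Binary variables | Total size | Linear relaxation projects onto $Q$ |
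|---|---|---|---|
| CDC [13, 15, 20] | $\log_2n$ | $\Theta(n)$ | Yes |
| Folding [11] | $\log_2n$ | $O(\log n)$ | No, for large $n$ |
| Theorem 4.1 | $\log_2n$ | $(\log n)^{O(1)}$ | Yes |

Table 4.1: Size and strength of the formulations

In a power flow model, Theorem 4.1 can be applied to each bounded helix and conical surface constraint separately. After any fixing of binary variables, the linear programming bound equals that of ideal CDC formulations with the same pieces and codes. As with CDC formulations, this does not give the convex hull of the whole network model.

# Chapter 5. Conclusions and Future Work

The bounded folding relaxations of conical surfaces and trigonometric constraints can be given their strongest possible linear relaxation at polylogarithmic size, without adding binary variables. The same holds for interpolants of polynomial curves, with polynomial dependence on the degree, and hence for suitable relaxations of analytic arcs.

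These results are asymptotic. The exponent produced by the proof is too large for computation, and we have not bounded the encoding length of the coefficients. The main open problem is to narrow the gap between $\Omega(v\log v)$ and $v^{O(1)}$.

Two other questions remain. We do not know whether polylogarithmic size is possible when every vertex of the lifted polyhedron must be integral in $z$. We also do not know whether an encoding that is not a chain code can avoid Theorem 4.3.
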